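# How Far Can a Tableau Jump? Two Sharp Thresholds for Railroad Requirements in Discrete-Time Signal Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tableau of Melani, Bartocci and Chiari checks bounded discrete-time Signal Temporal Logic (STL) by jumping over long stretches of time. We study the limits of this idea on conjunctions of the two patterns in their railroad example. A *recurrence* requires an event within every deadline, and an *exclusion* forbids an event in a window after a trigger.

The complexity depends on one number, the ratio between the narrowest exclusion and the longest deadline. With binary time bounds and ratio at least a fixed $\theta>0$, satisfiability is NP-complete for $\theta\ge1$, PSPACE-complete for $1/2<\theta<1$, and NEXPTIME-complete for $\theta\le1/2$, already with one signal. For requirements on several signals that all last for the whole mission, satisfiability for every mission time is in P, NP-complete and EXPSPACE-complete in the same three ranges.

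For every $\theta<1$ we also construct inconsistent sets of four requirements, of ratio at least $\theta$, whose constant-depth Frege refutations are doubly exponential in the formula size. This unconditional bound covers the tableau with memoization and the repaired jump rule. It also covers clause learning on the unrolled formula, provided that no new atoms are introduced.

## 1 Introduction

Requirements for cyber-physical systems are often written in Signal Temporal Logic (STL) [15], and their time intervals can span many thousands of clock ticks. A consistency check that visits every tick is exponential in the length of the requirements.

Melani, Bartocci and Chiari [17] address this with a tree-shaped tableau. Its JUMP rule skips repetitive stretches of time, and memoization prunes repeated subtrees. The rule was later found to be incorrect and was replaced by a more cautious one [22]. We ask *how much any correct rule can achieve on the requirements that motivated the tableau*.

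**An example.** The running example of [17], taken from a railroad model [3], is

$$\mathsf G_{[3,50]}\,\mathsf F_{[5,20]}(a\ge80)\ \wedge\ \mathsf G_{[10,60]}\big(a\ge80\to\mathsf G_{[20,40]}(a<60)\big).$$

The first conjunct is a *recurrence*: it keeps consecutive high values of $a$ at most $16$ instants apart. The second is an *exclusion*: it creates a window across which high values are at least $22$ instants apart. We call $16$ the *deadline* and $22$ the *width*.

A *railroad formula* is any conjunction of such requirements. Its *ratio* is its smallest width divided by its largest deadline, here $22/16$.

**Our approach.** We view a signal as a train of pulses, each of which casts a shadow that other pulses must avoid. If the ratio exceeds $1/2$, pulses and shadows must alternate. One integer then describes how two trains interlock, however long they are. At ratio $1/2$ a gap can hold two shadows, and this freedom is enough to encode arbitrary computations.

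**Our contribution.**

- We classify railroad formulas of ratio at least $\theta$, for every fixed $\theta>0$ (Theorem 1). The last column below concerns formulas whose outer intervals all equal $[0,T]$, as in the aerospace requirements shown in [17]. Hardness uses one signal in the middle column and several in the last.

| | Satisfiable? | Satisfiable for every $T$? |
|---|---|---|
| $\theta\ge1$ | NP-complete | in P |
| $1/2<\theta<1$ | PSPACE-complete | NP-complete |
| $\theta\le1/2$ | NEXPTIME-complete | EXPSPACE-complete |

- It follows that efficiently checkable witnesses of polynomial size, which an ideal jump rule would produce, exist for $\theta\ge1$. For $1/2<\theta<1$ they exist only if NP = PSPACE, and for $\theta\le1/2$ they do not exist (Corollary 2).
- Above ratio $1/2$, any fixed number of requirements can be checked in time polynomial in the horizon $H$ (Lemma 4). Yet four requirements, with ratio arbitrarily close to $1$, force $2^{H^{\Omega(1)}}$ nodes in the tableau with memoization and the repaired jump rule (Theorem 2 and Corollary 3).

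**Paper organization.** Sec. 2 discusses earlier work, and Sec. 3 defines railroad formulas. Sec. 4 proves the upper bounds and Sec. 5 the matching lower bounds. Sec. 6 bounds the size of refutations, and Sec. 7 concludes.

## 2 Related Work

Alur and Henzinger [2] prove that discrete-time Metric Temporal Logic is EXPSPACE-complete. Melani et al. [17] state the same for bounded STL, but the hardness proof of [2] uses unbounded operators. Bounded STL is in NEXPTIME, since one can guess the outcome of every comparison at every instant up to the horizon.

Li, Vardi and Rozier [14] prove NEXPTIME-completeness for Mission-time LTL, and PSPACE-completeness when all intervals start at $0$. Related dense-time results are due to Alur, Feder and Henzinger [1] and to Pandya and Shah [19]. These works classify fragments by the form of individual intervals. Our parameter compares intervals of different requirements, and it allows a window to begin after a delay exponentially larger than its width.

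Zamponi et al. [22] show that the original JUMP rule is neither sound nor complete. Their repaired rule is disabled when two atoms may conflict. Pinwheel scheduling, recently proved PSPACE-complete [10], is the special case of our mission-long problem in which distinct events exclude each other with delay $[0,0]$.

The alternation argument is a form of the winding-number method for graph colourings; Krebs and Sankar [13] apply that method to abelian Cayley graphs. Our threshold at $1/2$ parallels the one between three and four colours in recolouring [4, 7], which Brewster et al. [5] extend to circular colourings. Those results concern explicitly given graphs.

Our reductions start from periodic satisfiability [16, 18], bounded one-counter automata [9] and graph homomorphisms [11]. Sec. 6 uses the lower bound for the pigeonhole principle [12, 20]. Transferring pigeonhole-type hardness to local, planar constraints is an established technique [6, 8]. To our knowledge, the two classifications and the four-requirement lower bound are new.

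## 3 Signal Temporal Logic and Railroad Formulas

A signal gives each variable a real value at each instant of $\mathbb N$. Intervals are sets of integers, and numbers are written in binary. The formula $\mathsf F_I\varphi$ holds at $t$ if $\varphi$ holds somewhere in $t+I$, and $\mathsf G_I\varphi$ holds at $t$ if $\varphi$ holds throughout $t+I$. A formula is satisfiable if it holds at $0$ for some signal.

**Definition 1.** A *railroad formula* is a conjunction of requirements of two kinds:

- *recurrences* $\mathsf G_{[a,b]}\mathsf F_{[c,d]}(x\ge k)$, with *deadline* $d-c+1$;
- *exclusions* $\mathsf G_{[a,b]}(x\ge k\to\mathsf G_{[c,d]}(y<k'))$, with *width* $d-c+2$.

Here $x$ and $y$ are possibly equal variables, and $k,k'\in\mathbb Q$. We write $g$ for the largest deadline and $w$ for the smallest width. The *ratio* is $w/g$, and the *horizon* $H$ is the largest value of $b+d$.

We assume that both kinds occur, since otherwise the formula is satisfiable. We study two problems on formulas of ratio at least $\theta$:

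- $\mathrm{Rail}(\theta)$ asks whether the formula is satisfiable.
- $\mathrm{Rail}^\infty(\theta)$ takes a *mission-long* formula, whose outer intervals all equal $[0,T]$ for a symbol $T$. It asks whether the formula is satisfiable for every $T$.

It is convenient to work with sets of instants.

**Definition 2.** An *event system* has finitely many events and constraints. A *model* gives each event $p$ a set $A_p\subseteq\mathbb Z$ and satisfies every constraint:

- A recurrence $(p,U,\gamma)$, where $|U|\ge\gamma$, requires every $\gamma$ consecutive integers in $U$ to contain a point of $A_p$. Its deadline is $\gamma$.
- An exclusion $(p,q,R,\Delta)$ forbids all pairs $t\in A_p\cap R$, $t'\in A_q$ with $t'-t\in\Delta$. Its width is $|\Delta|+1$.

The intervals $U$ and $R$ are *ranges*, and the finite interval $\Delta$ is the *delay*. The system is *finite* if all ranges are finite, and *stationary* if all ranges are $\mathbb Z$.

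**Lemma 1.** *An instance of $\mathrm{Rail}$ or $\mathrm{Rail}^\infty$ translates in polynomial time into an equivalent finite or stationary event system, respectively. The converse holds for systems whose finite interval bounds are nonnegative. Neither translation introduces new deadlines or widths.*

*Proof.* Create one event for each atom that occurs in a recurrence. A recurrence gets the range $[a+c,b+d]$. An exclusion is imposed, with range $[a,b]$ and delay $[c,d]$, on every pair of events $x\ge k_1$ and $y\ge k_2$ with $k_1\ge k$ and $k_2\ge k'$.

A satisfying signal gives a model by taking the truth sets of the atoms. Given a model, let $x(t)$ be the largest $k$ with $t\in A_{x\ge k}$, or a value below all thresholds if there is none. This signal satisfies the formula. For the converse translation, write each event $p$ as $x_p\ge1$.

A model of the stationary system works for every $T$. Conversely, a model for $T$, shifted by $-\lfloor T/2\rfloor$, satisfies the stationary constraints on an interval that exhausts $\mathbb Z$ as $T$ grows. Compactness gives a model on $\mathbb Z$. ∎

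## 4 Interlocking Pulses

### 4.1 Example

Take one event with deadline $16$ that excludes itself with delay $[19,32]$. The set $17\mathbb Z+\{0,1\}$ is a model. Its pulse $[0,1]$ casts the shadow $[19,33]$, which fills the gap between the pulses $[17,18]$ and $[34,35]$. The next pulse casts its shadow into the next gap, and so on. We show that this lockstep is forced whenever $2w>g$.

### 4.2 Formal definition

Cut $\mathbb Z$ at the ends of all ranges into intervals called *cells*, so that each range is a union of cells. A *lane* is a pair $(p,C)$ in which the cell $C$ lies in the range of a recurrence of $p$.

Deleting all points outside the lanes preserves a model. We can then add points inside the lanes greedily, until no further point can be added. We call the resulting model *saturated*.

The *pulses* of a lane are the maximal intervals $[l_i,r_i]$ of $A_p\cap C$, numbered in increasing order. The *gap* after pulse $i$ has length $l_{i+1}-r_i$.

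In a stationary system we first discard the events that have no recurrence, with their exclusions. We then discard the events that occur in no exclusion. Every remaining event has a partner that occurs in any $g$ consecutive instants. Its pulses therefore have fewer than $g$ points, and they are indexed by $\mathbb Z$.

**Lemma 2.** *In a saturated model, every gap has length between $w$ and $g$.*

*Proof.* The upper bound follows from a recurrence whose range contains the lane.

For the lower bound, adding the point $r_i+1$ must violate some exclusion, with delay $\Delta$. For points in given lanes, a violation depends only on their difference. So the new point does not conflict with itself, because $r_i$ does not.

It therefore conflicts with an existing point $z$. That point forbids, within our lane, the whole interval $Z=z+\Delta$ or $Z=z-\Delta$. This interval contains $r_i+1$, but neither $r_i$ nor $l_{i+1}$. Hence $l_{i+1}-r_i\ge|\Delta|+1\ge w$. ∎

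**Lemma 3.** *Let $2w>g$. In a saturated model, consider an exclusion $(p,q,R,[c,d])$, a lane $(p,C)$ with $C\subseteq R$ and pulses $[l_i,r_i]$, and a lane $(q,C')$ with pulses $[l'_j,r'_j]$. There is an integer offset $k$ such that*

$$r'_j\le l_i+c-1\quad\text{for } j\le i+k,\qquad l'_j\ge r_i+d+1\quad\text{for } j>i+k.\tag{1}$$

*Proof.* The *shadow* $S_i=[l_i+c,r_i+d]$ misses $A_q$, so each target pulse lies before it or after it.

If $S_i$ and $S_{i+1}$ both lay between the target pulses $j$ and $j+1$, then
$$l'_{j+1}-r'_j\ge(l_{i+1}-r_i)+(d-c+2)\ge2w>g.$$
If the target pulses $j$ and $j+1$ both lay between $S_i$ and $S_{i+1}$, then
$$l_{i+1}-r_i\ge(l'_{j+1}-r'_j)+(d-c+2)\ge2w>g.$$
Both cases contradict Lemma 2.

Let $\pi(i)$ be the index of the last target pulse before $S_i$. In a stationary system we obtain $\pi(i+1)=\pi(i)+1$, which gives (1).

In a finite system, number the target pulses $1,\dots,m$, and let $\pi(i)=0$ if none precedes $S_i$. Then $\pi$ increases by $0$ or $1$ at each step, and it can stay constant only at $0$ or $m$. Hence $\pi(i)=\min(m,\max(0,i+k))$ for some $k$, which again gives (1). ∎

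### 4.3 Complexity

**Lemma 4.** *Satisfiability of railroad formulas with $2w>g$ is in PSPACE. For a fixed number of requirements, it is decidable in time polynomial in $H$ and the input length.*

*Proof.* For each lane, guess the number of pulses and, if it is positive, the first and last point. Call the interval between these points the *hull* of the lane. Check that the hulls satisfy all recurrences. Also guess an offset for each exclusion and each pair of lanes as in Lemma 3. In total we guess polynomially many numbers of magnitude $O(H)$.

Now treat the pulse endpoints as unknowns. Impose the guessed first and last points, the inequalities (1), and

$$l_i\le r_i,\qquad r_i+1\le l_{i+1}\le r_i+\gamma.\tag{2}$$

Here $\gamma$ is the smallest deadline among the recurrences that cover the lane. A saturated model yields a guess for which this system has a solution.

Conversely, every integer solution is a model. The exclusions hold by (1). A window of a recurrence meets the hull of some lane that the recurrence covers. If the window contained no point of the event, it would lie strictly between two consecutive pulses, contrary to (2).

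The system consists of difference constraints with integer constants. It has an integer solution exactly when its constraint graph has no negative cycle. The graph is exponentially large, but its edges and weights are computable in polynomial time. A negative simple cycle can thus be guessed edge by edge in polynomial space, and Savitch's theorem gives the first claim.

For a fixed number of requirements there are $H^{O(1)}$ guesses. Each is checked by the Bellman–Ford algorithm. ∎

**Lemma 5.** *Let $w\ge g$. In a saturated model of a finite system, each $A_p$ is a union of polynomially many intervals and arithmetic progressions of difference $g$. Hence $\mathrm{Rail}(\theta)$ is in NP for $\theta\ge1$.*

*Proof.* If $w>g$, Lemma 2 leaves at most one pulse in each lane. If $w=g$, all gaps have length $g$. It then suffices to bound the number of pulses $[l,r]$ with $l<r$ that are followed by a gap.

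For such a pulse, take $z$ and $Z$ from the proof of Lemma 2. Necessarily $Z=[r+1,r+g-1]$. A point $z-j$ in the lane of $z$, with $1\le j\le g$, would forbid $Z-j$, which contains $r$ or $r-1$. So $z$ is the first point of its lane. Thus $r$ is determined by that lane, the exclusion, and the sign in $z\pm\Delta$. This leaves polynomially many possibilities.

Guess the intervals and progressions in increasing order, each inside one cell. A recurrence is checked from their endpoints and differences. Checking an exclusion on two of them amounts to deciding whether an arithmetic progression meets an interval. ∎

**Lemma 6.** *Let $2w>g$. If a stationary system has a model, it has one in which each event that was not discarded has the form*
$$A_p=\bigcup_{i\in\mathbb Z}\big[\lfloor\alpha_p+iP\rfloor,\ \lfloor\beta_p+iP\rfloor\big].$$
*Events connected by exclusions share the same real period $P$. Moreover, $\mathrm{Rail}^\infty(\theta)$ is in NP for $\theta>1/2$ and in P for $\theta\ge1$.*

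*Proof.* We treat each connected set of events separately. The pulses $[l^p_i,r^p_i]$ of a saturated model satisfy (1) and (2). Let $z_i$ be the left endpoints for one fixed event.

The differences $z_{i+1}-z_i$ are bounded. By (1) and connectivity, so are $l^p_i-z_i$ and $r^p_i-z_i$. Choose a sequence $N\to\infty$ along which their averages over $0\le i<N$ converge, to $P$, $\alpha_p$ and $\beta_p$ respectively.

The average of $r^q_{i+k}-l^p_i$ then tends to $\beta_q+kP-\alpha_p$, and likewise for the other differences in (1) and (2). So the real sequences $\alpha_p+iP$ and $\beta_p+iP$ satisfy (1) and (2). Rounding down preserves difference constraints with integer constants, and gives the required model.

Number the pulses so that pulse $0$ is the first to start at a nonnegative instant. The offset of an exclusion with delay $[c,d]$, where $c\ge0$, then lies in $[-1,c+2g]$. Guess all offsets. In (1) only $j=i+k$ and $j=i+k+1$ matter, so what remains is a linear program of polynomial size in $P,\alpha_p,\beta_p$. This proves membership in NP.

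Finally let $w\ge g$. A pulse $[l,r]$ keeps its partner out of $r-l+|\Delta|$ consecutive instants, so $r-l+|\Delta|\le g-1$. Hence every pulse is a single point and every remaining width equals $g$. By Lemma 2, each event is a residue class modulo $g$, so every remaining deadline must also equal $g$. Each exclusion then says that two residues differ by $d+1$ modulo $g$. These equations are solved by propagation. ∎

For the two-line pattern of Sec. 1, this gives a closed form.

**Corollary 1.** *Let one event have deadline $g$ and exclude itself with delay $[c,d]$, where $c\ge0$ and $w=d-c+2>g/2$. The two mission-long requirements are satisfiable for every $T$ exactly when $c+d$ is an odd multiple of a real number $P$ with $w\le P\le2g-w$.*

*Proof.* Put $\ell=\beta_p-\alpha_p$ and $m=2k+1$. The linear program becomes
$$\max(0,P-g)\le\ell\le P-1,\qquad |mP-(c+d)|\le P-w-2\ell,$$
and it forces $m\ge1$. For the least admissible $\ell$, the last bound equals $\min(P-w,\,2g-w-P)$. Thus any solution puts $(c+d)/m$ between $w$ and $2g-w$. Conversely, in that case $P=(c+d)/m$ is a solution. ∎

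In Sec. 4.1 we had $19+32=3\cdot17$. Moving the delay to $[20,33]$ makes the requirements inconsistent for long missions.

For arbitrary ratios, $\mathrm{Rail}$ is in NEXPTIME, by guessing the model. A stationary system has a model exactly when the overlap graph of its admissible patterns, on a window longer than all delays and deadlines, has a cycle. This puts $\mathrm{Rail}^\infty$ in EXPSPACE.

## 5 Matching Lower Bounds

### 5.1 Building blocks

A *clock* $C_P$ is an event with deadline $P$ that excludes itself with delay $[1,P-1]$. On its range it is a residue class modulo $P$. In a finite system, a recurrence of deadline $1$ forces a chosen point into an event. We use this to make every finite clock contain $0$.

**Lemma 7.** *Suppose the events of a finite system are ordered so that each exclusion either leads to a later event, or leads from an event to itself with positive delays. Then the system translates in polynomial time into an equisatisfiable railroad formula with one signal and the same ratio.*

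*Proof.* Let all interval bounds lie in $[-B,B]$. Models can be restricted to this interval. Shift the $n$-th event by $n(4B+1)$, for $n=1,2,\dots$, adjust all ranges and delays accordingly, and merge the events into one.

The shifted events occupy disjoint blocks. Each range and each shadow can meet only the block for which it is intended. All bounds are now nonnegative, so Lemma 1 applies. ∎

An instance of *periodic 3-SAT* has Boolean variables $v(i)$, for finitely many names $v$ and all $i\in\mathbb Z$. It lists clauses $\ell_1(i+o_1)\vee\ell_2(i+o_2)\vee\ell_3(i+o_3)$, each imposed for all $i$ in a given interval. Offsets and intervals are in binary. The next fact is standard [16, 18], and we recall the reductions.

**Lemma 8.** *Periodic 3-SAT is NEXPTIME-hard if all intervals are finite, and EXPSPACE-hard if all intervals are $\mathbb Z$.*

*Proof.* Write the computation table of a Turing machine row after row, with rows of exponential length $W$ separated by a marker. The Cook–Levin constraints relate the cells near $i$ to the cells near $i+W$. With finite intervals, polynomially many further clauses fix the first row and require acceptance in the last.

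For the second claim, take a deterministic exponential-space machine, and choose $W$ so that it halts within $2^W$ steps. Use $O(\log W)$ variables per cell to count positions modulo $W$. One more bit per cell forms a $W$-bit counter that is incremented from row to row. A row holds the initial configuration if this counter is zero, and the successor of the previous row otherwise. Halting configurations repeat, and the rejecting state is forbidden.

With variables for the carries and the zero test, these conditions are local and have polynomial size. They are satisfiable on $\mathbb Z$ exactly when the machine accepts. Auxiliary variables turn them into 3-clauses. ∎

### 5.2 Ratio one half

#### 5.2.1 Example

Choose any sequence of symbols $j_i\in\{0,1,2\}$. The set of all points $6i+j_i$ and $6i+4$ meets deadline $4$. We use the first point of each block as data and the second as a filler. The exclusions must constrain the data without ever touching a filler.

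#### 5.2.2 Formal definition

Write $p\xrightarrow{\delta}q$ for the exclusion with delay $\{\delta\}$, which has width $2$. It is equivalent to $q\xrightarrow{-\delta}p$ with a shifted range, so we may orient it as we wish.

We first reduce periodic 3-SAT on $\mathbb Z$ to a stationary system. It has two clocks $C_2$ and $C_3$. By the Chinese remainder theorem, every model can be shifted so that they are $2\mathbb Z$ and $3\mathbb Z$.

All other events have deadline $4$, so the ratio is $1/2$. There is a mask $M$, an event $v$ for each variable name, and five events $K,a,a',b,b'$ for each clause. The following exclusions restrict their residues modulo $6$.

| Event $X$ | Exclusions | Residues left |
|---|---|---|
| $M$ | $C_2\xrightarrow{1}X,\ C_3\xrightarrow{1}X$ | $0,2$ |
| $v$ | $C_2\xrightarrow{1}X$ | $0,2,4$ |
| $K$ | $M\xrightarrow{3}X$ | $0,1,2,4$ |
| $a,a'$ | $M\xrightarrow{3}X,\ C_3\xrightarrow{2}X$ | $0,1,4$ |
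| $b,b'$ | $M\xrightarrow{3}X,\ C_3\xrightarrow{3}X$ | $1,2,4$ |

The windows $[6i+1,6i+4]$ and $[6i+3,6i+6]$ force $A_M=6\mathbb Z+\{0,2\}$. This justifies the last three rows.

Within each clause we impose

$$K\xrightarrow{1}a,\qquad a\xrightarrow{2}b,\qquad b'\xrightarrow{1}K,\qquad a'\xrightarrow{2}b'.\tag{3}$$

The *selectors* of the three literals are $b$, $K$ and $a'$, in this order. A selector $X$ of the literal $v(i+o)$ gets the exclusion $X\xrightarrow{6o-1}v$. A selector $X$ of $\neg v(i+o)$ gets $X\xrightarrow{6o+1}v$.

We say that $X$ *shows* $j\in\{0,1,2\}$ at $i$ if $6i+j\in A_X$.

#### 5.2.3 Soundness

**Lemma 9.** *If the event system has a model, the clauses are satisfiable.*

*Proof.* The window $[6i,6i+3]$ makes every variable event and clause event show a symbol at $i$. Declare $v(i)$ false exactly when $v$ shows $0$ at $i$.

Suppose a selector shows $1$ at $i$. For a positive literal, $v$ cannot show $0$ at $i+o$. For a negative literal, $v$ cannot show $2$ there, so it shows $0$. In both cases the literal is true.

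It remains to find a selector that shows $1$. If $K$ shows $1$, we are done. If $K$ shows $0$, then (3) makes $a$ show $0$, and hence $b$ shows $1$. If $K$ shows $2$, then $b'$ shows $2$, and hence $a'$ shows $1$. ∎

#### 5.2.4 Completeness

**Lemma 10.** *If the clauses are satisfiable, the event system has a model.*

*Proof.* Take the clocks and the mask as above. Every other event contains all fillers $6i+4$ and shows exactly one symbol at each $i$. The event $v$ shows $2$ if $v(i)$ is true, and $0$ otherwise. For each clause and each $i$, choose a true literal and use the corresponding row.

| Literal | $K$ | $a$ | $b$ | $a'$ | $b'$ |
|---|---|---|---|---|---|
| first | 0 | 0 | 1 | 0 | 1 |
| second | 1 | 1 | 2 | 0 | 1 |
| third | 2 | 1 | 2 | 1 | 2 |

All recurrences and residue restrictions hold. On the residues left, the exclusions (3) forbid exactly
$$(K,a)=(0,1),\quad(a,b)=(0,2),\quad(b',K)=(1,2),\quad(a',b')=(0,2).$$
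In particular, they involve no filler. No row of the table contains a forbidden pair.

The exclusion of a selector is violated only if the selector shows $1$ while its literal is false. In each row, only the selector of the chosen literal shows $1$. ∎

Hence $\mathrm{Rail}^\infty(1/2)$ is EXPSPACE-hard.

Now suppose the intervals are finite, with all indices $i$ and $i+o$ in $[0,N-1]$. We use the following ranges:

- $[-12,6N+12]$ for the clocks, which contain $0$;
- $[-6,6N+6]$ for the mask;
- $[0,6N-1]$ for the variables;
- $[6i_0,6i_1+5]$ for the events of a clause imposed on $[i_0,i_1]$.

Each exclusion has the range of its source. The mask is still forced on $[-3,6N+3]$, so both proofs remain valid. After orienting the exclusions, Lemma 7 shows that $\mathrm{Rail}(1/2)$ is NEXPTIME-hard with one signal.

*Remark.* Hardness does not depend on singleton delays. For $m\ge1$, replace each range $[a,b]$ by $[ma,mb+m-1]$, each deadline $\gamma$ by $m\gamma$, and each delay $[c,d]$ by $[mc-m+1,md+m-1]$. This multiplies all deadlines and widths by $m$. Models correspond under $A\mapsto mA$ and $A\mapsto\lfloor A/m\rfloor$. The oriented delays in our instances are positive, so the result is again a railroad formula.

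### 5.3 Ratios above one half

**Lemma 11.** *For every $\theta<1$, $\mathrm{Rail}(\theta)$ is PSPACE-hard with one signal.*

*Proof.* A bounded one-counter automaton has a counter in $[0,B]$. A transition $(q,[n_1,n_2],\delta,q')$ leads from $(q,n)$ to $(q',n+\delta)$ when $n\in[n_1,n_2]$. With binary constants, reachability between two configurations is PSPACE-complete [9]. We may assume that the guards keep the counter in $[0,B]$, that $q\ne q'$ in every transition, and that the initial and target configurations differ.

Choose $P\ge3$ with $(P-1)/(P+1)\ge\theta$, and take a clock $C_P$ on $[-P,PB+P]$. Each location $q$ becomes an event with range $[-1,PB+P-1]$ and deadline $P+1$. The clock excludes it with delay $[2,P-1]$.

This leaves an *early* point $Pn$ and a *late* point $Pn+1$ for each configuration $(q,n)$. The recurrence holds exactly when each configuration has at least one of its two points.

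For each transition, add the exclusion
$$\big(q,\ q',\ [Pn_1,Pn_2+1],\ [P\delta-P+2,\,P\delta-1]\big).$$
Among the available points, it forbids exactly the late point of $(q,n)$ together with the early point of $(q',n+\delta)$, for $n\in[n_1,n_2]$. The exclusion from $q'$ to $q$, with the range shifted by $P\delta$ and the delay negated, forbids the same pairs. So we can meet the ordering condition of Lemma 7.

Finally, force the late point of the initial configuration and the early point of the target. Late points propagate along transitions, so there is no model if the target is reachable. Otherwise, choose the late point for each reachable configuration and the early point for all others. This is a model.

The ratio is $(P-1)/(P+1)$, and PSPACE is closed under complement. ∎

**Lemma 12.** *$\mathrm{Rail}(\theta)$ is NP-hard for every $\theta$, with one signal. $\mathrm{Rail}^\infty(\theta)$ is NP-hard for every $\theta<1$.*

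*Proof.* For the first claim we reduce from 3-SAT. Each clause is an event that must occur in $[0,2]$. Each variable is an event that must occur in $[0,1]$, where the point $0$ means false.

Choose an integer $W\ge3\theta$. The point $j$ of a clause excludes the variable of its $j$-th literal from $[1-W,0]$ if that literal is positive, and from $[1,W]$ if it is negative. A model exists exactly when the clauses are satisfiable. The ratio is $(W+1)/3$, and Lemma 7 applies.

For the second claim, choose $P=2h+1\ge3$ with $(P-1)/P\ge\theta$. Given a graph, make each vertex a clock of period $P$. Make each edge an exclusion with delay $[h+2,h+P-1]$, which requires the two residues to differ by $\pm h$. The models are the homomorphisms to a cycle of length $P$, and their existence is NP-complete [11]. ∎

Together with Sec. 4.3, these reductions give the classification.

**Theorem 1.** *Fix $\theta>0$.*

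1. *$\mathrm{Rail}(\theta)$ is NP-complete if $\theta\ge1$, PSPACE-complete if $1/2<\theta<1$, and NEXPTIME-complete if $\theta\le1/2$. Hardness holds with one signal.*
2. *With any number of signals, $\mathrm{Rail}^\infty(\theta)$ is in P if $\theta\ge1$, NP-complete if $1/2<\theta<1$, and EXPSPACE-complete if $\theta\le1/2$.*

An accepted branch of a sound and complete tableau is a certificate of satisfiability. Since NP $\ne$ NEXPTIME, we obtain a limit on all jump rules that can be checked in polynomial time.

**Corollary 2.** *Satisfiable railroad formulas of ratio at least $\theta$ have polynomial-size certificates, checkable in polynomial time, if $\theta\ge1$. For $1/2<\theta<1$ this holds exactly when NP = PSPACE. For $\theta\le1/2$ it is false.*

## 6 Four Requirements without Short Refutations

Lemma 4 depends on counting pulses. We now show that the tableau cannot imitate it.

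### 6.1 Example

Consider an exclusion with a long delay, close to $L$, and cut time into rows of length $L$. Pulses and shadows alternate, so the pulses can drift from row to row but their number is conserved. Requiring dense pulses at the start of a mission and sparse pulses at the end is therefore inconsistent. Proving this turns out to be as hard as proving the pigeonhole principle.

### 6.2 Formal definition

Fix $\theta<1$. For an integer $s$, put $\Lambda=s(s+1)(s+2)(s+3)(s+4)$ and
$$g=\frac\Lambda s,\qquad w'=\frac\Lambda{s+1},\qquad g'=\frac\Lambda{s+3},\qquad w=\frac\Lambda{s+4}-2.$$
Choose $s$ so large that $w/g\ge\theta$ and $2w>g$. By convexity, $2g'-w<\Lambda/(s+2)+2\le w'$.

Writing $p$ for $x\ge1$, let $\varphi_{L,T}$ be the conjunction of

$$\begin{aligned}
&\text{(R1)}\quad \mathsf G_{[0,T+4L]}\,\mathsf F_{[0,g-1]}\,p, &&\text{(R2)}\quad \mathsf G_{[0,T+4L]}\big(p\to\mathsf G_{[L+2,L+w]}\neg p\big),\\
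&\text{(R3)}\quad \mathsf G_{[0,3L]}\,\mathsf F_{[0,g'-1]}\,p, &&\text{(R4)}\quad \mathsf G_{[T,T+2L]}\big(p\to\mathsf G_{[1,w'-1]}\neg p\big).
\end{aligned}$$

Its ratio is $w/g$. Its *unrolling* is the set of clauses $p_t\vee\dots\vee p_{t+\gamma-1}$ and $\neg p_t\vee\neg p_{t+\delta}$ that express the four requirements instant by instant.

**Lemma 13.** *For all sufficiently large $L$ and every $T$, the clauses that mention only instants below $T+4L$ are already unsatisfiable.*

*Proof.* Suppose that a set $A$ of such instants satisfies them. Split $A$ into *clusters*, starting a new one whenever the distance to the previous point is at least $w$. Let $l_1<l_2<\cdots$ be the first points of the clusters.

If $l\le r$ belong to one cluster and $r+L+w<T+4L$, then (R2) keeps $A$ out of the shadow $[l+L+2,r+L+w]$. So $r-l\le g-w$ by (R1). For large $L$, every cluster that starts before $T+2L$ therefore has diameter at most $g-w$.

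In the same way, (R3) bounds the diameter of a cluster that starts before $3L/2$ by $g'-w$. For such a cluster, $l_{i+1}-l_i\le2g'-w$.

Let $N_i$ count the clusters that start in $[l_i,l_i+L+1]$, and suppose $l_{i+1}<T+2L$. The first point after the shadow of cluster $i$ starts a cluster. It precedes the shadow of cluster $i+1$. Otherwise $A$ would miss $[l_i+L+2,l_{i+1}+L+w]$, which has at least $2w-1\ge g$ points. Passing from $i$ to $i+1$ thus loses one cluster and gains at least one, so $N_{i+1}\ge N_i$.

Now $N_1\ge L/(2g'-w)$. The first cluster $i$ with $l_i\ge T$ starts by time $T+2g$, so (R4) gives $N_i\le1+(L+1)/w'$. Since $2g'-w<w'$, this is a contradiction for large $L$. ∎

### 6.3 Lower bound

A *depth-$d$ Frege refutation* derives a contradiction in a fixed Frege system, using formulas of depth at most $d$ with unbounded conjunctions and disjunctions. Its size is its number of symbols. Resolution is a special case.

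Let $\mathrm{PHP}_n$ be the usual clauses stating that variables $x_{ij}$ describe a bijection $f$ from $n+1$ pigeons onto $n$ holes. We use the following theorem [12, 20]:

> For each $d$ there is $\varepsilon>0$ such that, for large $n$, every depth-$d$ Frege refutation of $\mathrm{PHP}_n$ has size at least $2^{n^\varepsilon}$.

Put $m=n(n+1)$ and $L=\Lambda m$, and divide each row into $m$ *slots* of length $\Lambda$. A *loading* is a vector in $[s,s+4]^m$, which prescribes the number of points in each slot.

A *schedule* is a sequence of loadings $u^0,\dots,u^K$, with a designated pair of adjacent slots for each step. We require $u^0=u^1=(s+3,\dots,s+3)$ and $u^{K-1}=u^K=(s+1,\dots,s+1)$. Its *local conditions* say that each step preserves the sum on its pair and preserves every other entry. They cannot all hold, because the total decreases.

**Lemma 14.** *Fix the designated pairs and let $T=2\Lambda(K-1)L$. Each variable $p_t$ can be defined from at most four entries of a schedule, so that each clause of the unrolling follows from a bounded number of local conditions. The bound is independent of $n$.*

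*Proof.* The *pattern* of a loading $u$ has $u_j$ equally spaced points in slot $j$, beginning at the left end of the slot. Step $k$ occupies $2\Lambda$ consecutive rows. Outside its pair, these rows show the pattern of $u^k$.

Inside the pair, let $y_h$ and $y'_h$ be the $h$-th points of the patterns of $u^k$ and $u^{k+1}$. In row $\rho$ of the step, for $0\le\rho<2\Lambda$, put the $h$-th point at
$$\Big\lfloor y_h+\frac{\rho}{2\Lambda}\,(y'_h-y_h)\Big\rfloor.$$
If the step does not preserve the sum on its pair, leave the pair empty.

Wherever the local conditions hold, consecutive points are between $\Lambda/(s+4)=w+2$ and $\Lambda/s=g$ apart. Interpolation and rounding preserve these integer bounds. This gives (R1).

Each point moves by at most $1$ from one row to the next. A point $t$ therefore has a counterpart between $t+L-1$ and $t+L+1$. The point following that counterpart is at least $t+L+w+1$. This gives (R2).

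The rows of the first step have spacing $g'$, and those of the last step have spacing $w'$. This gives (R3) and (R4).

For a single clause, the argument uses only the slots and pairs next to its instants, in at most two consecutive steps. ∎

We next use the supposed bijection to define a schedule that looks correct locally. A *query* asks for one value $f(i)$ or $f^{-1}(j)$. Answers are *compatible* if they form a partial matching.

**Lemma 15.** *There is a schedule with $K=n^{O(1)}$ and fixed designated pairs in which each entry is a function of at most one query. Each local condition holds whenever the answers to its queries are compatible.*

*Proof.* Two constant loadings with equal totals can be joined by $O(m^2)$ valid steps. Use adjacent swaps to bring a slot with a surplus next to a slot with a deficit, transfer one unit, and undo the swaps.

It therefore suffices to pass from some constant loading of total $N$ to one of total $N-1$, whenever $(s+1)m<N\le(s+3)m$. Choose a base vector in $[s,s+3]^m$ of total $N-n-1$. On top of it, each slot will carry at most one extra unit, called a *token*.

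Divide the slots into $n+1$ groups of $n$ consecutive slots, and put a token in the first slot of each group. Then proceed as follows.

1. For each group $i$ and for $h=1,\dots,n-1$, take a step on its slots $h$ and $h+1$, after which its token is in slot $\min(h+1,f(i))$. At the end, slot $j$ of group $i$ has a token exactly when $f(i)=j$.
2. By a fixed sequence of adjacent swaps of token values, transpose the arrangement into $n$ groups of $n+1$ slots. Now slot $i$ of group $j$ has a token exactly when $f(i)=j$.
3. In one step, replace this condition by $f^{-1}(j)=i$. For compatible answers, no entry changes.
4. Reverse the procedure of item 1, using $f^{-1}(j)$ to bring the token of group $j$ to its first slot.

These $O(m^2)$ steps end in a constant loading with $n$ tokens, whose total is $N-1$. Repeating the construction $2m$ times and adding an idle step at each end gives the schedule. ∎

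**Theorem 2.** *For every $\theta<1$ there are unsatisfiable railroad formulas $\varphi_n$ with four requirements, one signal, ratio at least $\theta$, size $O(\log n)$ and horizon $n^{O(1)}$, with the following property. For each $d$ there is $\varepsilon>0$ such that, for large $n$, every depth-$d$ Frege refutation of the unrolling of $\varphi_n$ has size at least $2^{n^\varepsilon}$.*

*Proof.* Let $\varphi_n=\varphi_{L,T}$, with the schedule of Lemma 15. By Lemma 14, each $p_t$ is a function of at most four queries. Substitute for $p_t$ the corresponding polynomial-size DNF in the variables $x_{ij}$.

Each substituted clause has a polynomial-size, constant-depth derivation from $\mathrm{PHP}_n$. To obtain it, split into $n^{O(1)}$ cases according to the answers to the boundedly many relevant queries. Incompatible answers contradict a clause of $\mathrm{PHP}_n$. Compatible answers determine all variables of the DNFs in the clause, and Lemmas 14 and 15 show that the clause is then true.

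A depth-$d$ refutation of size $S$ thus yields a refutation of $\mathrm{PHP}_n$ of depth $d+O(1)$ and size $S\cdot n^{O(1)}$. The cited bound completes the proof. ∎

### 6.4 Consequences for existing methods

The label of a tableau node unrolls into a propositional formula that states its remaining obligations. Call a tableau *elementary* on the formulas $\varphi_n$ if two conditions hold:

- Its labels unroll into formulas of constant depth and size $H^{O(1)}$.
- Each inference has a constant-depth Frege proof of size $H^{O(1)}$. An inference states that a label is contradictory, implies the disjunction of its children, or implies a previously rejected label.

**Corollary 3.** *Every elementary tableau needs $2^{H^{\Omega(1)}}$ nodes to reject $\varphi_n$. This includes the basic tableau with the optimizations of [17, Sec. 5], and the tableau with the repaired JUMP rule of [22]. The same bound holds for resolution on the unrolled formula with definitional variables for its subformulas.*

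*Proof.* Derive the negation of each rejected label, in the order of rejection. A tableau with $S$ nodes gives a constant-depth refutation of size $S\cdot H^{O(1)}$, so Theorem 2 applies.

On $\varphi_n$, a label contains polynomially many formulas of bounded nesting depth. The expansion and STEP rules split off one conjunct or disjunct, or drop conjuncts. A rejected leaf contains an empty disjunction or both $p_t$ and $\neg p_t$. The syntactic optimizations of [17] regroup terms, split on a literal, or apply distributivity once. Memoization and the easy-operators-first heuristic drop conjuncts or add disjuncts. All these inferences are elementary.

The repaired JUMP rule is disabled when the validity intervals of two distinct atom occurrences overlap [22, condition (1)]. Before time $T+4L$ this always happens, for the trigger of (R2) and the atom of (R1). By Lemma 13, no branch survives until that time. So the rule is never applied.

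Finally, replacing definitional variables by their subformulas turns a resolution refutation into a constant-depth Frege refutation, with polynomial overhead. ∎

The last case covers clause learning on the SMT encoding of [21], provided that the solver introduces no new atoms. The corollary makes no claim about the original JUMP rule, which is not a valid inference [22].

## 7 Conclusion

For railroad requirements, the prospects of jumping depend on the ratio between exclusion widths and deadlines. From ratio $1$ upwards, polynomially many periodic blocks describe a satisfying signal. Between $1/2$ and $1$, counting pulses keeps the problem in PSPACE, although elementary tableaux can be doubly exponential. At ratio $1/2$, the two patterns are already as hard as all of bounded discrete-time STL.

Our hardness results for mission-long requirements use several signals, and we leave open whether their threshold is still $1/2$ with one signal. We have not implemented the procedures of Sec. 4. Corollary 3 suggests adding their integer offsets to existing solvers, since no further elementary rule can remove the lower bound.

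## References

[1] R. Alur, T. Feder, T. A. Henzinger. The benefits of relaxing punctuality. *J. ACM* 43, 1996.

[2] R. Alur, T. A. Henzinger. Real-time logics: complexity and expressiveness. *Inf. Comput.* 104, 1993.

[3] K. Bae, J. Lee. Bounded model checking of signal temporal logic properties using syntactic separation. *POPL*, 2019.

[4] P. Bonsma, L. Cereceda. Finding paths between graph colourings: PSPACE-completeness and superpolynomial distances. *Theor. Comput. Sci.* 410, 2009.

[5] R. C. Brewster, S. McGuinness, B. Moore, J. A. Noel. A dichotomy theorem for circular colouring reconfiguration. *Theor. Comput. Sci.* 639, 2016.

[6] S. R. Buss. Polynomial-size Frege and resolution proofs of st-connectivity and Hex tautologies. *Theor. Comput. Sci.* 357, 2006.

[7] L. Cereceda, J. van den Heuvel, M. Johnson. Finding paths between 3-colorings. *J. Graph Theory* 67, 2011.

[8] S. Dantchev, S. Riis. "Planar" tautologies hard for resolution. *FOCS*, 2001.

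[9] J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Inf. Comput.* 243, 2015.

[10] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

[11] P. Hell, J. Nešetřil. On the complexity of H-coloring. *J. Combin. Theory B* 48, 1990.

[12] J. Krajíček, P. Pudlák, A. Woods. An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. *Random Struct. Algorithms* 7, 1995.

[13] M. Krebs, M. Sankar. Abelian groups without 3-chromatic Cayley graphs. arXiv:2410.11028, 2024.

[14] J. Li, M. Y. Vardi, K. Y. Rozier. Satisfiability checking for Mission-time LTL (MLTL). *Inf. Comput.* 289, 2022.

[15] O. Maler, D. Ničković. Monitoring temporal properties of continuous signals. *FORMATS/FTRTFT*, 2004.

[16] M. V. Marathe, H. B. Hunt III, D. J. Rosenkrantz, R. E. Stearns. Theory of periodically specified problems: complexity and approximability. *CCC*, 1998.

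[17] B. Melani, E. Bartocci, M. Chiari. A tree-shaped tableau for checking the satisfiability of Signal Temporal Logic with bounded temporal operators. arXiv:2507.21598, 2025.

[18] J. B. Orlin. The complexity of dynamic languages and dynamic optimization problems. *STOC*, 1981.

[19] P. K. Pandya, S. S. Shah. The unary fragments of Metric Interval Temporal Logic: bounded versus lower bound constraints. arXiv:1305.3204, 2013.

[20] T. Pitassi, P. Beame, R. Impagliazzo. Exponential lower bounds for the pigeonhole principle. *Comput. Complexity* 3, 1993.

[21] V. Raman, A. Donzé, M. Maasoumy, R. M. Murray, A. Sangiovanni-Vincentelli, S. A. Seshia. Model predictive control with signal temporal logic specifications. *CDC*, 2014.

[22] M. Zamponi, F. Lammel, E. Bartocci, M. Chiari. STLSat: an improved tableau for satisfiability checking of Signal Temporal Logic formulas. arXiv:2607.21081, 2026.
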